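\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtcolorbox[auto counter]{example}[1]{breakable,sharp corners,
  colframe=gray!25,colback=gray!5,coltitle=black,fonttitle=\bfseries,
  parbox=false,title=Example~\thetcbcounter.,label=#1}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{From bias-variance decompositions to Bregman divergences:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected squared error splits into noise, bias, and variance, and under
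natural convexity conditions the same is true of Bregman divergences.
\citet{heskes2025} gave a converse: a continuous, nonnegative loss that vanishes
exactly on the diagonal and has such a clean decomposition is a Bregman
divergence after an invertible change of variables. His argument perturbs the
distribution of the predictions, factorizes the mixed second derivative of the
loss, and integrates twice.

We give a short proof that never differentiates the loss. The change of
variables and the generating function are written down explicitly, and the
decomposition serves only to show that two sets are convex. The representation
holds on every domain. It needs at most $d$ coordinates whenever the domain is
a countable union of compact subsets of $\R^d$, for instance an open or closed
set. We show by example that the bound $d$ can fail on other domains, and that
at boundary points the gradient of the generating function may have to be read
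as a subgradient.
\end{abstract}

\section{Introduction}

Since the work of \citet{geman1992}, it has been common to analyze a learning
method by splitting its expected loss into a bias, which compares the label
with a central prediction, and a variance, which measures the spread of the
predictions around that center. For the squared error this is a one-line
calculation. For the zero-one loss there are several competing definitions,
each of which gives up some desirable property \citep{james2003}.

Exact decompositions do exist for the Kullback-Leibler divergence
\citep{heskes1998} and for Bregman divergences more generally
\citep{pfau2013,gupta2022}. \citet{brown2024} asked which losses have one.
Extending a univariate analysis by \citet{hansen2000},
\citet[Theorem~12]{heskes2025} answered that such a loss must be a $g$-Bregman
divergence, that is, a Bregman divergence in suitable coordinates. His proof,
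the only one we know of, moves two predictions infinitesimally while holding
their center fixed, deduces that the mixed second derivative of the loss
factorizes, and recovers the loss through two integrations. The theorem itself
assumes only continuity, and the derivatives in this argument need not exist
(Example~\ref{ex:rough}).

Related characterizations start with the coordinates already given. They assume
that the center of a distribution is its mean, or the mean of a known statistic,
and derive the Bregman form
\citep{savage1971,banerjee2005a,abernethy2012,chodrow2025}. In the present
problem the coordinates have to be found, and their number has to be bounded.

In this paper, we find them by representing each label by its own loss function,
suitably normalized. The Bregman formula then follows from a subtraction. One
paragraph bounds the number of coordinates, and another identifies the gradient.
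We use none of the characterizations above, only four textbook facts from
topology and convex analysis. Sections~\ref{sec:loss} and~\ref{sec:bregman} fix
the definitions, and Section~\ref{sec:unique} gives the construction and the
theorem. Section~\ref{sec:assumptions} treats two points that the original
statement leaves implicit: which domains are allowed, and what the gradient
means on the boundary. On each point the unqualified statement has a
counterexample, so no proof can do without a qualification. Complete proofs are
collected in the appendix.

\section{Loss Functions and Their Decomposition}\label{sec:loss}

Labels $t$ and predictions $y$ range over a set $\Y\subseteq\R^d$ with at least
two points. Throughout, a \emph{loss} is a continuous function
$\ell:\Y\times\Y\to[0,\infty)$ that satisfies the identity of indiscernibles:
$\ell(t,y)=0$ exactly when $t=y$. We write $T$ and $Y$ for a random label and a
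random prediction, independent of each other.

\begin{definition}[\citealp{heskes2025}]
A loss has a \emph{clean} bias-variance decomposition if, for all distributions
of $T$ and $Y$, the centers
\[
  t^*=\argmin_{y\in\Y}\E\,\ell(T,y)
  \quad\text{and}\quad
  y^*=\argmin_{t\in\Y}\E\,\ell(t,Y)
\]
exist and satisfy
\begin{equation}\label{eq:clean}
  \E\,\ell(T,Y)=
  \underbrace{\E\,\ell(T,t^*)}_{\text{\rm noise}}
  +\underbrace{\ell(t^*,y^*)}_{\text{\rm bias}}
  +\underbrace{\E\,\ell(y^*,Y)}_{\text{\rm variance}} .
\end{equation}
\end{definition}

Distributions are understood to make the expectations involved finite. Our proof
needs~\eqref{eq:clean} only for finitely supported ones. A constant is its own
center, so taking $Y$ or $T$ constant gives, for all $y,t\in\Y$,
\begin{align}
  \E\,\ell(T,y)&=\ell(t^*,y)+\E\,\ell(T,t^*), \label{eq:labels}\\
  \E\,\ell(t,Y)&=\ell(t,y^*)+\E\,\ell(y^*,Y). \label{eq:predictions}
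\end{align}

\begin{example}{ex:rough}
Let $h:[0,1]\to\R$ be continuous and strictly increasing. The loss
$\ell(t,y)=(h(t)-h(y))^2$ inherits a clean decomposition from the squared error,
with $h(t^*)=\E\,h(T)$ and $h(y^*)=\E\,h(Y)$. A clean decomposition therefore
does not make a loss differentiable. We may even take $h$ singular, so that
$h'=0$ almost everywhere. The mixed derivative $-2h'(t)h'(y)$ then vanishes
almost everywhere, and integrating it does not recover $\ell$.
\end{example}

A set is \emph{$\sigma$-compact} if it is a countable union of compact sets.
Open and closed subsets of $\R^d$ have this property. So does every set defined
by finitely many equalities and strict or weak inequalities between continuous
functions on $\R^d$, such as a probability simplex with or without its boundary.

\section{Bregman Divergences}\label{sec:bregman}

A Bregman divergence is the gap between a convex function and its tangent plane
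\citep{bregman1967}. As in \citet{banerjee2005b}, we ask for differentiability
on the interior of the domain. Allowing a change of variables gives the
following class \citep{zhang2004,heskes2025}.

\begin{definition}\label{def:bregman}
A loss is a \emph{$g$-Bregman divergence} if, for all $t,y\in\Y$,
\begin{equation}\label{eq:bregman}
  \ell(t,y)=A(g(t))-A(g(y))-\ip{f(y)}{g(t)-g(y)} .
\end{equation}
Here $g,f:\Y\to\R^k$ with $k\le d$, the mapping $g$ is injective, $g(\Y)$ is
convex with nonempty interior, and $A:g(\Y)\to\R$ is strictly convex. At every
interior point $g(y)$, the function $A$ is differentiable with
$\nabla A(g(y))=f(y)$.
\end{definition}

Allowing $k<d$ accommodates equality constraints on $\Y$. To have exactly $d$
coordinates, pad $g$ and $f$ with zeros and add the squares of the new
coordinates to $A$. Since $\ell\ge0$, equation~\eqref{eq:bregman} makes $f(y)$
a subgradient of $A$ at $g(y)$, also on the boundary. We return to boundary
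points in Proposition~\ref{prop:boundary}.

For the examples, we recall why a loss of the form~\eqref{eq:bregman} has a
clean decomposition if $g(\Y)$ and $f(\Y)$ are both convex subsets of $\R^k$
\citep{pfau2013,heskes2025}. Write $\ell(t,y)=a(t)-\ip{f(y)}{g(t)}+b(y)$ and
choose $t^*,y^*$ with $g(t^*)=\E\,g(T)$ and $f(y^*)=\E\,f(Y)$. Then
\[
  \E\,\ell(T,Y)=[\E\,a(T)-a(t^*)]+\ell(t^*,y^*)+[\E\,b(Y)-b(y^*)] .
\]
Taking $Y$ or $T$ constant shows that $t^*$ and $y^*$ are the centers and that
the two brackets are the noise and the variance.

Equation~\eqref{eq:bregman} also implies the three-point identity
\citep{chen1993}
\begin{equation}\label{eq:three}
  \ell(t,z)+\ell(z,y)-\ell(t,y)=\ip{f(y)-f(z)}{g(t)-g(z)} ,
\end{equation}
and, as a special case,
\begin{equation}\label{eq:sum}
  \ell(t,y)+\ell(y,t)=\ip{f(t)-f(y)}{g(t)-g(y)} .
\end{equation}
The left-hand side of~\eqref{eq:three} is defined for any loss. We will read the
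unknown coordinates from it.

\section{Uniqueness}\label{sec:unique}

Fix a reference point $z\in\Y$ and put
\begin{equation}\label{eq:kernel}
  K(t,y)=\ell(t,z)+\ell(z,y)-\ell(t,y),
  \qquad g(t)=K(t,\cdot) .
\end{equation}
Thus $g(t)$ is a real function on $\Y$, and $g(z)=0$. Let $V$ be the vector space
spanned by the functions $g(t)$. We call $\dim V$ the \emph{rank} of the loss.

\begin{lemma}\label{lem:linear}
Let $\ell$ be a loss with a clean bias-variance decomposition.
\begin{enumerate}
\item[(a)] The mapping $g$ is injective.
\item[(b)] For finitely supported $T$ and $Y$, we have
  $\E\,K(T,\cdot)=K(t^*,\cdot)$ and $\E\,K(\cdot,Y)=K(\cdot,y^*)$.
  In particular, $g(\Y)$ is convex.
\item[(c)] If $\Y$ is $\sigma$-compact, then $\dim V\le d$.
\end{enumerate}
\end{lemma}

Part~(b) holds because the noise and the variance cancel in the differences that
define $K$. Part~(c) says that $\R^d$ has no room for a family of distinct
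centers with $d+1$ parameters.

That the interaction between label and prediction should be an inner product is
the structural insight of \citet{heskes2025}. We obtain it by representing points
through the functions that respect mixtures, a device familiar from utility
theory \citep[see][]{mongin2001}. The main theorem now follows with explicit
ingredients.

\begin{theorem}\label{thm:main}
Let $\Y\subseteq\R^d$, and let $\ell:\Y\times\Y\to[0,\infty)$ be continuous,
satisfy the identity of indiscernibles, and have a clean bias-variance
decomposition. Take $g$ from~\eqref{eq:kernel}, and define $A:g(\Y)\to\R$ and
linear functionals $f(y)$ on $V$ by
\[
  A(g(t))=\ell(t,z),\qquad \ip{f(y)}{v}=v(y) .
\]
\begin{enumerate}
\item[(i)] The mapping $g$ is a bijection onto a convex set, $A$ is strictly
  convex, and~\eqref{eq:bregman} holds for all $t,y\in\Y$.
\item[(ii)] If $\Y$ is $\sigma$-compact, or more generally if $\dim V\le d$,
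  then $\ell$ is a $g$-Bregman divergence in the sense of
  Definition~\ref{def:bregman}. Moreover, $g$ and $f$ are continuous and $f(\Y)$
  is convex.
\end{enumerate}
\end{theorem}

Formula~\eqref{eq:bregman} is a rearrangement of~\eqref{eq:kernel}. Positivity of
the loss then says that $A$ lies strictly above each of its supporting planes
away from the point of contact, as in the classical treatment of proper scoring
rules \citep{savage1971}. Finally, a kink of $A$ at an interior point would leave
a hole in the convex set $f(\Y)$. This last step is a version of the duality
between strict convexity and smoothness \citep[Section~26]{rockafellar1970}.

By~\eqref{eq:three}, every $g$-Bregman divergence has rank at most $d$. So
part~(ii) covers, on any domain, all cases in which its conclusion can hold.
The next proposition spells out the relation between $f$ and $\nabla A$ on the
usual domains.

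\begin{proposition}\label{prop:boundary}
In Theorem~\ref{thm:main}, let $\Y$ be $\sigma$-compact.
\begin{enumerate}
\item[(a)] We have $f=\nabla A\circ g$ on the interior of $\Y$ relative to its
  affine hull. If $\Y$ is open, this is all of $\Y$. If $\Y$ is convex, $f$ is
  the unique continuous extension of $\nabla A\circ g$ to $\Y$.
\item[(b)] If $\Y$ is compact, then $A$ is differentiable relative to $g(\Y)$
  at every point $g(y)$, boundary points included, with gradient $f(y)$.
\end{enumerate}
\end{proposition}

The symmetric case \citep[Corollary~13]{heskes2025} also drops out of the
construction, without a separate classification of symmetric Bregman
divergences.

\begin{corollary}\label{cor:symmetric}
A symmetric loss with a clean bias-variance decomposition on a $\sigma$-compact
domain equals $\|h(t)-h(y)\|^2$ for a continuous injection $h:\Y\to\R^k$ with
$k\le d$ and convex image.
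\end{corollary}

\begin{example}{ex:kl}
For the Kullback-Leibler divergence
$\ell(t,y)=\sum_i[t_i\log(t_i/y_i)-t_i+y_i]$ on $(0,\infty)^d$, the choice
$z=(1,\dots,1)$ gives
\[
  K(t,y)=\sum_{i=1}^d (t_i-1)\log y_i .
\]
The functions $y\mapsto\log y_i$ form a basis of $V$, in which $g_i(t)=t_i-1$
and $f_i(y)=\log y_i$.

For $\ell(t,y)=|t-y|$ on $\R$ and $z=0$, we get $K(t,y)=2\min(t,y)$ for $t,y>0$.
These functions of $y$ have their kinks at different places and are linearly
independent. The rank is infinite, so Lemma~\ref{lem:linear} rules out a clean
decomposition.
\end{example}

\section{Role of the Assumptions}\label{sec:assumptions}

The bound on the rank uses Brouwer's invariance of domain. For losses that are
merely continuous, some such input is unavoidable. Indeed, a homeomorphism
$h:\R^d\to\R^n$ gives a loss $\|h(t)-h(y)\|^2$ of rank $n$ with a clean
decomposition. Every proof of the theorem therefore also proves that $\R^d$ is
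not homeomorphic to $\R^n$ for $n>d$. With a little regularity, a volume argument
replaces the topology and the domain can be arbitrary.

\begin{proposition}\label{prop:lipschitz}
Let $\ell$ be a loss with a clean bias-variance decomposition on any
$\Y\subseteq\R^d$. If $\ell(\cdot,y)$ is locally Lipschitz for each $y$, then
$\dim V\le d$, and so $\ell$ is a $g$-Bregman divergence.
\end{proposition}

With no condition on either the domain or the regularity of the loss, $d$
coordinates may not suffice, even if the domain is convex.

\begin{example}{ex:wild}
We construct a continuous bijection from a convex subset of $\R^2$ onto
$Q=[0,1]^5$ by a standard general position argument. Let $U$ be the open unit
disc and $\gamma:[-1,1]\to Q$ a continuous surjection (a Peano curve). The
continuous mapping $h_0(x)=\gamma(x_1)$ on $\overline U$ sends the unit circle
onto $Q$.

Take a locally finite triangulation of $U$, with vertices $v_1,v_2,\dots$, in
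which the diameters of the triangles tend to zero toward the circle.
Successively choose $h(v_n)\in Q$ within distance $1/n$ of $h_0(v_n)$ and outside
the affine hull of every set of at most five earlier images. Each choice has to
avoid only finitely many proper affine subspaces. Extend $h$ affinely over each
triangle, and set $h=h_0$ on the circle. Then $h:\overline U\to Q$ is continuous:
when points of $U$ tend to a point of the circle, so do the vertices of their
triangles, and the indices of these vertices tend to infinity. Also, $h$ is
injective on $U$, because two triangles have at most six vertices between them,
and the images of these vertices are affinely independent.

Let $\Y$ consist of $U$ and, for each point of $Q\setminus h(U)$, one of its
preimages on the circle. Like every set between $U$ and $\overline U$, this set
is convex, and $h:\Y\to Q$ is a continuous bijection. Since $Q$ is convex, the
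loss $\|h(t)-h(y)\|^2$ has a clean decomposition. But
$K(t,y)=2\ip{h(y)-h(z)}{h(t)-h(z)}$, so its rank is $5$. By~\eqref{eq:three}, it
has no representation~\eqref{eq:bregman} with $g:\Y\to\R^2$.
\end{example}

Nor can we insist on a true gradient at the boundary points of every
$\sigma$-compact domain.

\begin{example}{ex:kink}
Let $H=\{x\in\R^2:x_2>0\}$ and $\Y=H\cup\{0\}$, which is convex and
$\sigma$-compact. Put
\[
  A(x)=\|x\|^2+\sqrt{x_1^2+x_2^4},\qquad
  g(y)=\argmin_{x\in\R^2}\,[A(x)-\ip{y}{x}],\qquad f(y)=y .
\]
As $A$ is strongly convex, $g$ is well defined and Lipschitz, with $g(0)=0$. For
$y\in H$ we have $g(y)\ne0$, because $A(0,s)=2s^2<y_2s$ for small $s>0$. Hence
$\nabla A(g(y))=y$. For $x\neq0$, the second component of $\nabla A(x)$ has the
sign of $x_2$, so $g$ is a bijection of $\Y$ onto itself.
Thus~\eqref{eq:bregman} defines a loss, which has a clean decomposition because
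$g(\Y)$ and $f(\Y)$ are convex.

Suppose that this loss had a representation~\eqref{eq:bregman} by some
$\tilde g,\tilde f:\Y\to\R^2$ and $\tilde A$, with $\tilde f(0)$ a true gradient
of $\tilde A$ at $\tilde g(0)$. Identity~\eqref{eq:three} with $z=0$ gives
$\ip{y}{g(t)}=\ip{\tilde f(y)-\tilde f(0)}{\tilde g(t)-\tilde g(0)}$. Two
independent choices of $y$ show that $g(t)=L(\tilde g(t)-\tilde g(0))$ for a
$2\times2$ matrix $L$, which is invertible since $g(\Y)$ spans $\R^2$.
Differentiability would then give $\ell(t,0)=o(\|g(t)\|)$ as $g(t)\to0$. Yet for
$g(t)=(s,s)$ with $s>0$, we have $\ell(t,0)=A(s,s)\ge s$.
\end{example}

Finally, on an open or compact domain half of the decomposition is enough.
Identity~\eqref{eq:predictions} is used only to make $f(\Y)$ convex and thereby
$A$ differentiable. On these domains $g^{-1}$ is continuous, by invariance of
domain or by compactness, and the proof of Proposition~\ref{prop:boundary}(b)
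gives differentiability directly. So~\eqref{eq:labels} alone makes $\ell$ a
$g$-Bregman divergence. By symmetry, \eqref{eq:predictions} alone, which is the
case analyzed by \citet{heskes2025}, makes $\ell$ a $g$-Bregman divergence with
its arguments interchanged.

\section{Conclusion}

A clean decomposition says that an average of the functions $\ell(t,\cdot)$ is
again such a function up to an additive constant, and likewise in the other
argument. Once the constants are removed, the labels form a convex set. On this
set, the loss incurred by any fixed prediction is a generating function for the
whole divergence. This part of the argument uses neither continuity nor the
Euclidean structure of the domain, so it applies equally when labels and
predictions are functions or probability measures. In those settings, it remains
to find conditions under which the supporting functionals are derivatives.

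\section*{Appendix}

We use the following four facts.
\begin{enumerate}
\item[(F1)] \emph{Baire's theorem.} If a countable union of closed subsets of
  $\R^n$ has an interior point, then so does one of these subsets
  \citep[Theorem~48.2]{munkres2000}.
\item[(F2)] \emph{Invariance of domain.} A continuous injection from an open
  subset of $\R^n$ into $\R^n$ has an open image
  \citep[Theorem~2B.3]{hatcher2002}. In particular, no open ball of $\R^{d+1}$
  injects continuously into $\R^d$.
\item[(F3)] \emph{Separation.} If $q\in\R^k$ lies outside a nonempty convex set
  $C\subseteq\R^k$, there is a $v\ne0$ with $\ip{x-q}{v}\le0$ for all $x\in C$
  \citep[Theorem~11.3]{rockafellar1970}.
\item[(F4)] A convex function with exactly one subgradient at an interior point
  of its domain in $\R^k$ is differentiable there, with that subgradient as its
  gradient \citep[Theorem~25.1]{rockafellar1970}.
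\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
(a) If $g(s)=g(t)$, then $\ell(s,y)-\ell(t,y)$ does not depend on $y$. It is at
most $0$ for $y=s$ and equals $\ell(s,t)\ge0$ for $y=t$. Hence $\ell(s,t)=0$ and
$s=t$.

(b) Subtracting two instances of~\eqref{eq:labels} gives
$\E[\ell(T,z)-\ell(T,y)]=\ell(t^*,z)-\ell(t^*,y)$, that is,
$\E\,K(T,y)=K(t^*,y)$. In the same way, \eqref{eq:predictions} gives
$\E\,K(t,Y)=K(t,y^*)$.

(c) Suppose that $g(t_1),\dots,g(t_{d+1})$ are linearly independent, and let
$S=\{p\in[0,1]^{d+1}:\sum_ip_i\le1\}$. The set $g(\Y)$ is convex and contains
$0$, so for each $p\in S$ there is a unique $c(p)\in\Y$ with
$g(c(p))=\sum_ip_i\,g(t_i)$. By independence, $c$ is injective. Write
$\Y=\bigcup_n\Y_n$ with $\Y_n$ compact. The graph of $c$ over
$S_n=c^{-1}(\Y_n)$ is
\[
  \Gamma_n=\Big\{(p,t)\in S\times\Y_n:\;
     K(t,y)=\sum_ip_iK(t_i,y)\text{ for all }y\in\Y\Big\},
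\]
which is compact because $K$ is continuous. The projection $\Gamma_n\to S_n$ is a
continuous bijection, so $S_n$ is compact and the inverse $p\mapsto(p,c(p))$ is
continuous on $S_n$. The sets $S_n$ cover $S$, so by (F1) one of them contains
an open ball of $\R^{d+1}$. On this ball, $c$ is a continuous injection into
$\R^d$, contradicting (F2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Lemma~\ref{lem:linear}, $g$ is a bijection onto a convex set, so $A$ is
well defined. Since $\ip{f(y)}{g(t)}=K(t,y)$, definition~\eqref{eq:kernel} reads
\[
  \ell(t,y)=A(g(t))-\ip{f(y)}{g(t)}+\ell(z,y) .
\]
Subtracting the case $t=y$ gives~\eqref{eq:bregman}. For $s\ne t$ and $0<p<1$,
choose $y$ with $g(y)=p\,g(s)+(1-p)\,g(t)$. Then~\eqref{eq:bregman} yields
\[
  pA(g(s))+(1-p)A(g(t))-A(g(y))=p\,\ell(s,y)+(1-p)\,\ell(t,y)>0 ,
\]
so $A$ is strictly convex.

(ii) By hypothesis or by Lemma~\ref{lem:linear}(c), $V$ has a basis
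$g(t_1),\dots,g(t_k)$ with $k\le d$. Use it to identify $V$ and its dual with
$\R^k$. The convex set $g(\Y)$ contains $0$ and the unit vectors, so it has
nonempty interior. The mapping $f(y)=(K(t_i,y))_{i=1}^k$ is continuous, and its
image is convex by Lemma~\ref{lem:linear}(b). The vectors $f(y)$ span $\R^k$,
since only the zero function vanishes at every $y$. As each
$\ip{f(y)}{g(\cdot)}=K(\cdot,y)$ is continuous, so is $g$.

It remains to identify the gradient. Let $g(y)$ be an interior point of $g(\Y)$
and $q$ any subgradient of $A$ there. For every $t\ne y$,
\begin{equation}\label{eq:monotone}
  0<\ell(y,t)=A(g(y))-A(g(t))+\ip{f(t)}{g(t)-g(y)}\le\ip{f(t)-q}{g(t)-g(y)} .
\end{equation}
In particular, $q\ne f(t)$ for $t\ne y$. If also $q\ne f(y)$, then $q$ lies
outside the convex set $f(\Y)$, and (F3) gives a $v\ne0$ with
$\ip{f(t)-q}{v}\le0$ for all $t$. Choosing $t$ with $g(t)=g(y)+\epsilon v$ for a
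small $\epsilon>0$ contradicts~\eqref{eq:monotone}. Hence the subgradient $f(y)$
is the only one, and $\nabla A(g(y))=f(y)$ by (F4).
\end{proof}

This completes the proof of the main theorem. The remaining proofs concern its
complements.

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
(a) Replace $\R^d$ by the affine hull of $\Y$. This leaves $V$ unchanged, and
Lemma~\ref{lem:linear}(c) gives $k\le d$ for the new $d$. Regard $\R^k$ as a
subspace of $\R^d$. By (F2), $g$ maps the interior of $\Y$ onto an open set, and
so into the interior of $g(\Y)$, where Theorem~\ref{thm:main}(ii) identifies the
gradient. The last claim holds because $f$ is continuous and the relative
interior of a convex set is dense in it.

(b) By~\eqref{eq:sum},
\[
  0\le A(g(t))-A(g(y))-\ip{f(y)}{g(t)-g(y)}\le\|f(t)-f(y)\|\,\|g(t)-g(y)\| .
\]
Compactness makes $g^{-1}$ continuous, so $f(t)\to f(y)$ as $g(t)\to g(y)$. The
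right-hand side is therefore $o(\|g(t)-g(y)\|)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:symmetric}]
If $\ell$ is symmetric, so is $K$. In the coordinates of the proof of
Theorem~\ref{thm:main}(ii), we get $f_i(y)=K(y,t_i)=\ip{f(t_i)}{g(y)}$. Thus
$f=Mg$ for the symmetric matrix $M_{ij}=K(t_i,t_j)$, and~\eqref{eq:sum} becomes
\[
  2\,\ell(t,y)=\ip{M(g(t)-g(y))}{g(t)-g(y)} .
\]
The differences $g(t)-g(y)$ fill a neighborhood of $0$, so $M$ is positive
definite. Take $h=(M/2)^{1/2}g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lipschitz}]
If $g(t_1),\dots,g(t_{d+1})$ are linearly independent, there are points
$y_1,\dots,y_{d+1}$ for which the matrix $(K(t_i,y_j))$ is invertible. The image
of $t\mapsto(K(t,y_j))_{j=1}^{d+1}$ is convex by Lemma~\ref{lem:linear}(b), and
it contains $0$ and a basis of $\R^{d+1}$. It therefore has positive volume. But
a locally Lipschitz mapping from a subset of $\R^d$ into $\R^{d+1}$ has an image
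of volume zero. Hence $\dim V\le d$, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\end{document}
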